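\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pdl}{\ensuremath{\mathsf{EQ\text{-}ICPDL}}}
\newcommand{\ts}{\mathsf{ts}}
\newcommand{\quo}{\mathsf{quo}}
\newcommand{\rem}{\mathsf{rem}}
\newcommand{\lleq}{\mathrel{\triangleleft}}
\newcommand{\test}[1]{\mathsf{test}\{#1\}}
\newcommand{\Loop}{\mathsf{loop}}
\newcommand{\Ex}{\mathsf{E}\,}
\newcommand{\fwd}{{\rightarrow}}
\newcommand{\bwd}{{\leftarrow}}
\newcommand{\Edge}[1]{{\xrightarrow{#1}}}
\newcommand{\Back}[1]{{\xleftarrow{#1}}}
\newcommand{\Count}{\mathsf{Count}}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\Con}{\mathsf{Con}}
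\newcommand{\Tight}{\mathsf{Tight}}
\newcommand{\Real}{\mathsf{Realizable}}
\newcommand{\Succ}{\mathsf{succ}}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\Clocks}{\mathsf{Clocks}}
\newcommand{\TS}{\mathcal{T}}

\title{Realizability of Linear Weighted Graphs in Logic:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A behavior of a timed system can be drawn as a finite, linearly ordered graph
whose edges put strict or non-strict bounds on differences of time-stamps. The
graph is realizable if some non-decreasing time-stamps meet all the bounds.
Akshay, Gastin, Jug\'e and Krishna proved that, for integer bounds of absolute
value less than $M$, realizability is defined by a sentence of the dynamic logic
\pdl{} with size polynomial in $M$ and intersection width~2. We give a short,
self-contained proof of this theorem. Their argument reconstructs elapsed time
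from residues modulo $M$. We instead store an integer potential exactly, using a
remainder and one extra bit per node. A single family of path formulae then
compares potentials, and it handles forward and backward edges, strict and
non-strict bounds, and monotonicity of time together.
\end{abstract}

\section{Introduction}

Real-time systems with stacks or queues are hard to analyze because both the
clocks and the storage range over infinite domains. Logic offers a way to treat
the two separately. A run is viewed as a graph, with its events in linear order
and with edges recording the timing requirements. If the graphs of genuine runs
are logically definable, then emptiness becomes a satisfiability question, which
is decidable over graphs of bounded tree-width.

The central step is to define \emph{realizability}, the existence of real
time-stamps that meet the requirements. The logic can only guess boundedly many
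bits per event, whereas time-stamps need unbounded range and, with strict bounds,
unbounded precision. The main theorem of Akshay, Gastin, Jug\'e and
Krishna~\cite{AGJK} overcomes this. For finite linear graphs with integer weights
of absolute value less than $M$, realizability is definable in \pdl{}, by a
sentence of size polynomial in $M$ and of intersection width~2.

Our contribution is a simpler proof of this theorem (Theorem~\ref{thm:main}). It
has two steps. First, realizability is witnessed by an integer-valued map $h$
with increments at most $M$, subject to two conditions. Both conditions refer to
$h$ only through comparisons $h(v)-h(u)\geq k$. Second, we write $h$ as
\[
  h(v)=N\cdot(\text{number of marked nodes up to }v)+(\text{remainder stored at }v),
\]
where $N\geq M$ is a power of two. To compare $h(u)$ with $h(v)$, a formula reads
the remainders at the two endpoints and counts at most two marks between them.
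It never inspects the remainders of intermediate nodes. Moreover, every guess of
marks and remainders denotes some map $h$, so the guess needs no consistency
check.

The resulting sentence quantifies over $\lceil\log_2M\rceil+1$ propositions,
compared with $M$ in~\cite{AGJK}. Section~\ref{sec:real} contains the whole
proof. Section~\ref{sec:sys} recalls how the theorem yields the logical
characterization of timed systems with stacks and queues.

\paragraph{Related work.}
Time-stamps modulo $M$ were used to build tree automata for closed constraints
in~\cite{AGK,AGKS}. The proof in~\cite{AGJK}, the only earlier proof of the
theorem that we know, carries this abstraction into logic. We keep its outline:
shorten long delays, guess integer information, exclude certain cycles through
strict edges, and add small corrections to obtain time-stamps.

What we remove is the theory of residues on which that outline is built
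in~\cite{AGJK}. It consists of a modular distance and its truncated sum, the
notions of big pair and of weak satisfaction, two relations on fractional parts,
and the lemmas that connect all these to real time, with separate cases for
forward and backward edges. None of it is needed once $h$ is stored exactly.

The tools in our first step are classical, and we claim no novelty for them.
Rounding preserves non-strict integer bounds, as in digitization~\cite{HMP}.
Potentials and tight edges are standard for difference constraints and shortest
paths~\cite{CLRS}; see~\cite{ORRZ} for systems with strict inequalities. We prove
the facts that we use. The logic extends propositional dynamic logic~\cite{FL} by
intersection and converse, as in~\cite{GLL}.

\section{Preliminaries}

\paragraph{Labeled graphs.}
A $(\Sigma,\Gamma)$-graph has a finite nonempty set $V$ of nodes, each labeled by
a subset of $\Sigma$, and a set $E\subseteq V\times\Gamma\times V$ of edges. It
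is \emph{linear} if the edges with the special label $\Succ$ form the successor
relation $\lessdot$ of a total order $\preceq$ on $V$. All our graphs are linear.

\paragraph{Syntax.}
We use the logic of~\cite{AGJK}. For $p\in\Sigma$ and $\gamma\in\Gamma$, the
sentences $\Phi$, state formulae $\sigma$ and path formulae $\pi$ of
$\mathsf{ICPDL}$ are
\begin{align*}
 \Phi&::=\Ex\sigma\mid\neg\Phi\mid\Phi\vee\Phi,\\
 \sigma&::=\top\mid p\mid\neg\sigma\mid\sigma\vee\sigma\mid
           \langle\pi\rangle\sigma\mid\Loop(\pi),\\
 \pi&::=\Edge{\gamma}\mid\test{\sigma}\mid\pi+\pi\mid\pi\cdot\pi\mid
           \pi^*\mid\pi^{-1}\mid\pi\cap\pi .
\end{align*}
An \pdl{} sentence has the form $\exists p_1,\dots,p_n\,\Phi$, where $\Phi$ may
also use the new propositions $p_i$. We write $\fwd$ for $\Edge{\Succ}$,
$\bwd$ for $\fwd^{-1}$, and $\pi^+$ for $\pi\cdot\pi^*$.

\paragraph{Semantics.}
Path formulae denote binary relations on $V$. The formula $\Edge{\gamma}$ denotes
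the $\gamma$-edges, and $\test{\sigma}$ the pairs $(v,v)$ with $\sigma$ true at
$v$. The operators are union, composition, reflexive transitive closure, converse
and intersection. At a node $u$, the formula $p$ holds if $u$ is labeled $p$, the
formula $\langle\pi\rangle\sigma$ holds if $\pi$ relates $u$ to a node satisfying
$\sigma$, and $\Loop(\pi)$ holds if $\pi$ relates $u$ to itself. The sentence
$\Ex\sigma$ says that $\sigma$ holds somewhere. Finally,
$\exists p_1,\dots,p_n\,\Phi$ says that some labeling of the nodes by the $p_i$
makes $\Phi$ true.

\paragraph{Intersection width.}
Edges and tests have width 1. The width of $\pi_1\cap\pi_2$ is the sum of the two
widths, and every other path operator takes the maximum over its arguments. The
\emph{intersection width} of a sentence is the largest width of a path
subformula.

\section{Logical definability of realizability}\label{sec:real}

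\paragraph{Weighted graphs.}
Fix an integer $M\geq1$, and let
\[
 \Gamma_M=\{\Succ\}\cup\bigl(\{<,\leq\}\times\{\alpha\in\mathbb Z:|\alpha|<M\}\bigr).
\]
A \emph{weighted graph} is a linear $(\emptyset,\Gamma_M)$-graph. Its weighted
edges are written $(u,\lleq,\alpha,v)$ with ${\lleq}\in\{<,\leq\}$. They may point
forward or backward, and loops and parallel edges are allowed.

\begin{definition}
A weighted graph is \emph{realizable} if there is a map
$\ts\colon V\to\mathbb R$, non-decreasing along $\preceq$, with
$\ts(v)-\ts(u)\lleq\alpha$ for each weighted edge $(u,\lleq,\alpha,v)$.
\end{definition}

\begin{theorem}\label{thm:main}
For each $M\geq1$, one can construct an \pdl{} sentence $\Real_M$ that holds in a
linear $(\emptyset,\Gamma_M)$-graph iff the graph is realizable. It has size
$O(M^3\log(2M))$ and intersection width~2, and it quantifies over
$\lceil\log_2M\rceil+1$ propositions.
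\end{theorem}

Section~\ref{sec:cert} replaces time-stamps by integer certificates.
Section~\ref{sec:enc} encodes integer-valued maps by node labels, and
Section~\ref{sec:formula} writes down the sentence.

\subsection{Characterizing realizability by integer certificates}\label{sec:cert}

The \emph{constraints} of a weighted graph are its weighted edges, together with
$(v,\leq,0,u)$ for each $u\lessdot v$. The added constraints express
monotonicity. So a \emph{realization} is simply a map $\ts$ with
$\ts(v)-\ts(u)\lleq\alpha$ for every constraint $(u,\lleq,\alpha,v)$. We view this
constraint as an arc from $u$ to $v$ of weight $\alpha$, and call it
\emph{strict} if $\lleq$ is $<$. Cycles may repeat nodes and may have length one.

\begin{definition}
Given $h\colon V\to\mathbb Z$, a constraint $(u,\lleq,\alpha,v)$ is \emph{tight}
if $h(v)-h(u)\geq\alpha$. The map $h$ is a \emph{certificate} if
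\begin{itemize}
\item[(P1)] $h(v)-h(u)\leq\alpha$ for every constraint $(u,\lleq,\alpha,v)$, and
\item[(P2)] no cycle of tight constraints contains a strict constraint.
\end{itemize}
The map $h$ is \emph{slow} if it is $0$ at the first node and
$0\leq h(v)-h(u)\leq M$ whenever $u\lessdot v$.
\end{definition}

\begin{lemma}\label{lem:cert}
A weighted graph with a certificate is realizable. A realizable weighted graph
has a slow certificate.
\end{lemma}

\begin{proof}
Let $h$ be a certificate and $n=|V|$. Let $\rho(v)\in\{1,\dots,n\}$ be the number
of nodes reachable from $v$ along tight constraints, $v$ included. We show that
$\ts=h+\rho/n$ satisfies each constraint $(u,\lleq,\alpha,v)$. If the constraint
is not tight, then $h(v)-h(u)\leq\alpha-1$ and $\rho(v)-\rho(u)<n$, so
$\ts(v)-\ts(u)<\alpha$. If it is tight, then $h(v)-h(u)=\alpha$ by (P1), and
$\rho(v)\leq\rho(u)$ since every node reachable from $v$ is reachable from $u$.
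If it is also strict, then $u$ is not reachable from $v$ by (P2), so
$\rho(v)<\rho(u)$.

Conversely, let $\ts$ be a realization and $g=\lfloor\ts\rfloor$. Define the slow
map $h$ by starting at $0$ and putting $h(v)-h(u)=\min\{M,\,g(v)-g(u)\}$ for
$u\lessdot v$. For (P1), take a constraint $(u,\lleq,\alpha,v)$. Rounding down
$\ts(v)\leq\ts(u)+\alpha$ gives $g(v)-g(u)\leq\alpha$. If no increment of $g$
between $u$ and $v$ exceeds $M$, then $h(v)-h(u)=g(v)-g(u)\leq\alpha$. Otherwise
$v\prec u$, because $\alpha<M$, and then $h(v)-h(u)\leq-M<\alpha$.

For (P2), note that the differences of any map sum to zero around a cycle.
Applied to $h$, this shows that a cycle of tight constraints has total weight at
most $0$. Applied to $\ts$, it shows that a cycle with a strict constraint has
positive total weight.
\end{proof}

\begin{example}
Take two nodes $u\lessdot v$ with edges $(u,<,1,v)$ and $(v,<,0,u)$. There is no
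integer realization, but $h=0$ is a certificate, since all tight constraints go
from $v$ to $u$. The proof gives $\ts(u)=1/2$ and $\ts(v)=1$. If the first edge is
changed to $(u,\leq,0,v)$, then $h=0$ still satisfies (P1), but it fails (P2).
\end{example}

\subsection{Encoding and comparing integer maps}\label{sec:enc}

Let $b=\lceil\log_2M\rceil$ and $N=2^b$, so that $M\leq N<2M$. Consider any
labeling of the nodes by propositions $q,p_1,\dots,p_b$. Call a node
\emph{marked} if it is labeled $q$. Let $\quo(v)$ be the number of marked nodes
$w\preceq v$. Let $\rem(v)\in\{0,\dots,N-1\}$ be the number whose binary digits
are the truth values of $p_1,\dots,p_b$ at $v$. Thus ``$\rem=i$'' is a conjunction
of $b$ literals. The labeling \emph{denotes} the map
\[
  h(v)=N\cdot\quo(v)+\rem(v).
\]

\begin{lemma}\label{lem:enc}
\leavevmode
\begin{itemize}
\item[(a)] Every slow map is denoted by some labeling.
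\item[(b)] For each integer $k$ with $-M<k\leq M$, there is an intersection-free
path formula $\Diff_k$ of size $O(M^2\log(2M))$ such that, under every labeling,
$\Diff_k$ relates $u$ to $v$ iff the denoted map satisfies $h(v)-h(u)\geq k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $h$ is slow, then $\lfloor h/N\rfloor$ starts at $0$ and grows by $0$ or
$1$ at each step. Mark the nodes where it grows, and store $h(v)\bmod N$ at $v$.

(b) We first express $\quo(v)-\quo(u)\geq m$, for $m\in\{-1,0,1,2\}$, by
\begin{align*}
 \Count_0&=(\fwd+\test{\neg q}\cdot\bwd)^*, &
 \Count_1&=\fwd^+\cdot\test{q}\cdot\fwd^*,\\
 \Count_{-1}&=\Count_0+\Count_0\cdot\bwd\cdot\Count_0, &
 \Count_2&=\Count_1\cdot\Count_1 .
\end{align*}
A forward step into a marked node raises $\quo$ by one, a backward step out of a
marked node lowers it by one, and other steps preserve it. Hence
$\quo(v)-\quo(u)\geq m$ whenever $\Count_m$ relates $u$ to $v$. Conversely, assume
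this inequality and walk straight from $u$ to $v$. If $m\geq1$, the walk goes
forward and enters at least $m$ marked nodes. If $m\leq0$, it goes forward, or it
goes backward and leaves at most $-m$ marked nodes. In each case it matches
$\Count_m$.

Now, if $\rem(u)=i$ and $\rem(v)=j$, then $h(v)-h(u)\geq k$ is equivalent to
$\quo(v)-\quo(u)\geq\lceil(k+i-j)/N\rceil$. This ceiling lies in $\{-1,0,1,2\}$
because $|k+i-j|<2N$. So we can take
\[
 \Diff_k=\sum_{0\leq i,j<N}
 \test{\rem=i}\cdot\Count_{\lceil(k+i-j)/N\rceil}\cdot\test{\rem=j},
\]
which has $N^2$ summands of size $O(b+1)$.
\end{proof}

\subsection{The \pdl{} characterization}\label{sec:formula}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Below, $\alpha$ ranges over the integers with $|\alpha|<M$, and $\lleq$ over
$\{<,\leq\}$. The constraints with label $(\lleq,\alpha)$ are defined by
$\Con_{\lleq\alpha}=\Edge{\lleq\alpha}$, except that
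$\Con_{\leq0}=\Edge{\leq0}+\bwd$. Put
\[
 \Tight_{\lleq}=\sum_\alpha\,(\Con_{\lleq\alpha}\cap\Diff_\alpha),
\]
and let $\Real_M$ be the sentence
\[
 \exists q,p_1,\dots,p_b\quad
 \neg\Ex\bigvee_{\lleq,\alpha}\Loop\bigl(\Diff_{\alpha+1}\cdot\Con_{\lleq\alpha}^{-1}\bigr)
 \;\wedge\;
 \neg\Ex\Loop\bigl(\Tight_{<}\cdot(\Tight_{<}+\Tight_{\leq})^*\bigr).
\]
Fix a labeling, and let $h$ be the map that it denotes. By
Lemma~\ref{lem:enc}(b), the first conjunct is (P1) and the second is (P2). So the
sentence holds iff some labeling denotes a certificate. By Lemmas~\ref{lem:cert}
and~\ref{lem:enc}(a), this happens iff the graph is realizable.

The sentence contains $O(M)$ occurrences of formulae $\Diff_k$, which gives the
size bound. Intersection is applied only to intersection-free formulae, so the
width is~2.
\end{proof}

On graphs without strict edges, the second conjunct is always true. Deleting it
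leaves an intersection-free sentence, so we also recover the result
of~\cite{AGJK} for closed graphs.

\section{Consequence for timed systems with data structures}\label{sec:sys}

The second main theorem of~\cite{AGJK} follows from Theorem~\ref{thm:main} by
substitution. The reduction is theirs, and we include it for completeness.

\paragraph{Timed systems.}
Fix a finite set $\Clocks$ and a finite set $\DS$ of stacks and queues. A
\emph{letter} is a set of instructions. It contains exactly one of
$\mathrm{nop}$, a write $w(d)$ or a read $r(d)$, with $d\in\DS$. It may also
contain resets $x:=0$, and guards $s-t\lleq\alpha$ with
$s,t\in\{0\}\cup\Clocks\cup\DS$ and integer $|\alpha|<M$. A guard may mention $d$
only if the letter contains $r(d)$. These guards express upper and lower bounds
on clocks, on ages of data, and on their differences. A \emph{timed system} $\TS$
is a finite automaton over letters, whose accepted sequences begin with
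$\{\mathrm{nop}\}\cup\{x:=0\mid x\in\Clocks\}$.

A sequence $\tau$ is \emph{valid} if no read meets an empty data structure and
all structures are empty at the end. Its graph $G_\tau$ is the linear order of its
positions, with a $d$-edge from each write on $d$ to the matching read. Let
$o_0(i)=i$, let $o_x(i)$ be the last reset of $x$ before position $i$, and let
$o_d(i)$ be the write matching a read on $d$ at $i$. The value of $s$ at $i$ is
$\ts(i)-\ts(o_s(i))$. A valid sequence is \emph{feasible} if some non-decreasing
$\ts$ makes all its guards true.

\begin{corollary}
Given $\TS$, one can construct an \pdl{} sentence that holds in a linear
$(\emptyset,\DS\cup\{\Succ\})$-graph iff the graph is $G_\tau$ for a feasible
$\tau$ accepted by $\TS$. Its size is polynomial in $|\TS|$, $|\Clocks|$, $|\DS|$
and $M$, and its intersection width is~2.
\end{corollary}

\begin{proof}
Quantify over one proposition per transition of $\TS$. Require that each node
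carries exactly one transition, that consecutive transitions fit together, and
that they lead from an initial to a final state. The labeling then spells an
accepted sequence $\tau$. We use each instruction as an abbreviation for the
disjunction of the transitions containing it.

For $d\in\DS$, write $\Back{d}$ for $(\Edge{d})^{-1}$. Require
$w(d)\Leftrightarrow\langle\Edge{d}\rangle\top$ and
$r(d)\Leftrightarrow\langle\Back{d}\rangle\top$ at all nodes, and forbid loops
along
\[
 \fwd^*\cdot\Edge{d},\qquad
 \fwd^+\cdot\Edge{d}\cdot\Back{d},\qquad
 \fwd^+\cdot\Back{d}\cdot\Edge{d}.
\]
This says that the $d$-edges match the writes bijectively with later reads. For a
queue, exclude nested edges by forbidding loops along
$\fwd^+\cdot\Edge{d}\cdot\fwd^+\cdot\Back{d}$. For a stack, exclude crossing edges
by forbidding loops along
$((\bwd^+\cdot\Edge{d})\cap\fwd^+)\cdot\fwd^+\cdot\Back{d}$. Together, these
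conditions say that $\tau$ is valid and that the graph is $G_\tau$.

The maps $o_s$ are defined by the path formulae
\[
 O_0=\test{\top},\qquad
 O_x=\bwd\cdot(\test{\neg(x:=0)}\cdot\bwd)^*\cdot\test{x:=0},\qquad
 O_d=\Back{d}.
\]
A guard $s-t\lleq\alpha$ at $i$ states that
$\ts(o_t(i))-\ts(o_s(i))\lleq\alpha$. So $\tau$ is feasible iff the weighted graph
with the corresponding edges $(o_s(i),\lleq,\alpha,o_t(i))$ is realizable. To
express this, replace each $\Edge{\lleq\alpha}$ in $\Real_M$ by
$\sum_{s,t}O_s^{-1}\cdot\test{s-t\lleq\alpha}\cdot O_t$, which defines those edges
without intersection. Conjoin the result with the conditions above, and move its
quantifiers to the front. The size is polynomial and the width is~2.
\end{proof}

\section{Conclusion}

Over finite linear graphs with bounded integer weights, realizability is defined
by guessing an integer map and forbidding two kinds of loops. The linear order
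enters the proof twice: it lets us cap the increments of the map, and it lets us
store the quotient by marking nodes. The passage from a certificate back to
time-stamps works for any finite system of strict and non-strict difference
constraints with integer bounds. Since Theorem~\ref{thm:main} implies the original
statement, it can take its place in the applications of~\cite{AGJK} to emptiness
and model checking under a tree-width bound.

\begin{thebibliography}{9}

\bibitem{AGJK}
S.~Akshay, P.~Gastin, V.~Jug\'e and S.~N. Krishna.
Timed systems through the lens of logic.
In \emph{LICS}, 2019. arXiv:1903.03773.

\bibitem{AGK}
S.~Akshay, P.~Gastin and S.~N. Krishna.
Analyzing timed systems using tree automata.
\emph{Logical Methods in Computer Science}, 14(2), 2018. arXiv:1604.08443.

\bibitem{AGKS}
S.~Akshay, P.~Gastin, S.~N. Krishna and I.~Sarkar.
Towards an efficient tree automata based technique for timed systems.
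In \emph{CONCUR}, 2017. arXiv:1707.02297.

\bibitem{CLRS}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest and C.~Stein.
\emph{Introduction to Algorithms}, 3rd edition, Chapters 24--25. MIT Press, 2009.

\bibitem{FL}
M.~J. Fischer and R.~E. Ladner.
Propositional dynamic logic of regular programs.
\emph{Journal of Computer and System Sciences}, 18(2), 1979.

\bibitem{GLL}
S.~G\"oller, M.~Lohrey and C.~Lutz.
PDL with intersection and converse: satisfiability and infinite-state model
checking. \emph{Journal of Symbolic Logic}, 74(1), 2009.

\bibitem{HMP}
T.~A. Henzinger, Z.~Manna and A.~Pnueli.
What good are digital clocks?
In \emph{ICALP}, 1992.

\bibitem{ORRZ}
D.~Ostuni, A.~Raffaele, R.~Rizzi and M.~Zavatteri.
Faster and better simple temporal problems.
In \emph{AAAI}, 2021.

\end{thebibliography}
\end{document}
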